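# A short proof of incentive compatibility for the Local Density Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

An attacker who controls a minority of the reports in a data feed can bias even a robust estimator. Mea (2024) discourages this by sharing a budget W among the reports that lie within γ of his Local Density Estimator. His main theorem describes how W and γ must be related when the attacker also earns an outside profit proportional to the bias.

We give a short, self-contained proof in the same continuous Gaussian model, for every attacker fraction 0 < α < 1/2. The attacker chooses among the achievable errors, and γ lies below Huber's bound. For every small γ, some budget makes γ the attacker's unique best error. Below an explicit budget, which depends on α, no γ has this property. For large budgets, γ is asymptotic to a constant times 1/W. The original statement does not make these restrictions explicit, and we show that they are needed. The proof writes the honest share of the budget as one integral and differentiates it twice.

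# Chapter 1. Introduction

## 1.1 Paying oracles for accuracy

A smart contract learns prices from outside reporters, called *oracles*, and merges their reports with an *estimator*. An oracle that trades on the result has a reason to lie. Robustness limits how far a lying minority can move the estimate, and payments can make it unprofitable to go that far. The question is how much accuracy a given budget buys.

## 1.2 Earlier work

**Robust estimation and incentives.** The contamination model is due to Huber (1964). The estimator, mechanism, attack and utility studied here are those of Mea (2024). His Claim 4 treats an attacker paid only by the mechanism. His main result, Theorem 3.0.1.1, adds an outside profit. Wüthrich, York and Parkes (2024) study a similar trade-off between budget and manipulation in a different model.

**The existing proof.** The only earlier argument we know is Mea's. It expands the derivative of the utility into products of normal densities and distribution functions. It then differentiates in α to reduce to α = 1/2, and uses the monotonicity of Mills' ratio three times. It ends with a first-order condition at α = 1/2, without checking that the critical point is a global maximum or deriving the asymptotic relation.

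**Gaussian inequalities.** Our change of variable is the one behind the usual integral formula for Mills' ratio; see Gasull and Utzet (2013). The inequality P > 0 in Lemma 3.2 is a truncated version of the convexity of the normal hazard rate, due to Sampford (1953) and Shenton (1954). We prove it by examining a last zero, a standard method for Riccati equations surveyed by Segura (2024). None of these results is assumed.

**Our approach.** The attacked distribution is symmetric, so the honest share of the budget can be read off directly. In that share, α appears only as the point at which a normal law is truncated. All values of α can therefore be treated at once. The first derivative is the integral of a function that changes sign at most once, and this gives monotonicity, the budget threshold and the asymptotic constant. The second derivative shows that the maximum is global.

Mea's theorem needs three adjustments to be correct. The attacker's error must be achievable, γ must be smaller than Huber's bound, and the budget threshold must depend on α. Section 3.2 proves that each is necessary. It also recovers the threshold exactly as printed when α ≥ 2/7.

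# Chapter 2. The estimator under attack

## 2.1 Contamination in the continuous model

Let φ and Φ be the standard normal density and distribution function. We take the ground truth to be 0 and the honest variance to be 1. Honest votes have density (1−α)φ. The attacker adds any measure of mass α, possibly with atoms. Unless stated otherwise, 0 < α < 1/2. *Huber's bound* is the number b > 0 given by

$$\Phi(b)=\frac{1}{2(1-\alpha)}.$$

## 2.2 The Local Density Estimator

**Definition 2.1** (Mea). *Let f be the density of the absolutely continuous part of all votes, and let $k_t(y)=(1-\alpha)\varphi(y-t)$. The Local Density Estimator returns the centre of symmetry of the set of t that maximise $\int\min(f,k_t)$.*

We recall how the attacker produces an error η ≥ 0. The integral is at most 1−α, with equality exactly when $f\ge k_t$ almost everywhere. So 0 is always a maximiser, and an output of η requires 2η to be one too. This forces $f\ge\max(k_0,k_{2\eta})$.

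Conversely, if $f=\max(k_0,k_{2\eta})$, the only maximisers are 0 and 2η, since any other $k_t$ exceeds f near t. This density has mass 2(1−α)Φ(η), which is at most 1 exactly when η ≤ b. Hence **the achievable errors are η ∈ [0, b]**. Any remaining attacker votes can be placed in an atom at η without changing the output.

# Chapter 3. Incentive compatibility

The mechanism divides a budget W > 0 evenly among the votes within γ > 0 of the output. For a given η, the attack above is the most profitable one, because every vote that is not forced lies in the paid window.

Under this attack the votes are symmetric about η, and all votes to the left of η are honest. The window therefore has total mass 1 − 2(1−α)Φ(η−γ). The honest share of the budget and the attacker's utility are

$$S(\eta)=\frac{(1-\alpha)\,[\Phi(\eta+\gamma)-\Phi(\eta-\gamma)]}{1-2(1-\alpha)\Phi(\eta-\gamma)},\qquad U(\eta)=W\,(1-S(\eta))+c_1\eta. \tag{1}$$

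Here c₁ ≥ 0 is the outside profit per unit of error. The function U is $util_a$ in Mea's equation (3.0.1.1).

For x < b and t ≥ 0, put

$$D(x)=\Phi(b)-\Phi(x),\qquad m(x)=\frac{\varphi(x)}{D(x)}-x,\qquad w(x,t)=\frac{\varphi(x+t)}{2D(x)}.$$

Logarithmic differentiation gives $\partial_x w=(m-t)\,w$. With x = η − γ, we obtain

$$S=\int_0^{2\gamma}w\,dt,\qquad S'=\int_0^{2\gamma}(m-t)\,w\,dt,\qquad S''=\int_0^{2\gamma}\big[(m-t)^2+m'\big]\,w\,dt. \tag{2}$$

**Lemma 3.1.** *For every γ > 0, we have S′ > 0 on [0, b].*

*Proof.* Over the whole half-line,

$$\int_0^\infty(m-t)\,w\,dt=\frac{(m+x)(1-\Phi(x))-\varphi(x)}{2D}=\frac{\varphi(x)\,(1-\Phi(b))}{2D^2}\ge0 .$$

If 2γ ≤ m, the integrand is positive on (0, 2γ). Otherwise, S′ is this nonnegative integral with a strictly negative tail removed. □

When c₁ = 0, the utility is thus strictly decreasing. The attacker's best error in [0, b] is 0, and for γ ≤ b its best error in [γ, b] is γ. The latter is Mea's Claim 4, on the range η ≥ γ that his proof considers.

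## 3.1 Exogenous incentives

When c₁ > 0, the attacker weighs lost rewards against outside profit. For narrow windows this is a concave problem.

**Lemma 3.2.** *There is γ₀ ∈ (0, b), depending only on α, such that S″ > 0 on [0, b] whenever 0 < γ ≤ γ₀.*

*Proof.* Differentiating m gives m′ = m(m+x) − 1. Set

$$P=m^2+m'=2m^2+xm-1 .$$

Both m and P tend to +∞ as x ↑ b. Since P = −1 wherever m = 0, the function m is positive on any interval [x₀, b) on which P ≥ 0.

Suppose P has a zero. At its largest zero we have P′ ≥ 0 and m > 0. But there m′ = −m² and 1 − xm = 2m², so

$$P'=(4m+x)m'+m=m(1-xm-4m^2)=-2m^3<0 .$$

This contradiction shows that P > 0 and m > 0 for all x < b.

The function P/m is continuous and positive on [−b, b), and tends to +∞ at b. Its infimum δ on that interval is therefore positive. Take γ₀ = min(b/2, δ/4). For γ ≤ γ₀ and η ∈ [0, b], the point x = η − γ lies in [−b, b). For 0 < t < 2γ we then have

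$$(m-t)^2+m'=P-2mt+t^2\ge m(\delta-2t)>0 .$$

Now apply (2). □

Put r = (1−α)/α and $\kappa=r\sqrt{2/\pi}$. At η = γ we have x = 0, D = 1/(2r) and m = κ. So (2) gives

$$U'(\gamma)=c_1-W\,g(\gamma),\qquad\text{where}\quad g(\gamma)=r\int_0^{2\gamma}(\kappa-t)\,\varphi(t)\,dt. \tag{3}$$

**Theorem 3.3.** *Let 0 < α < 1/2 and c₁ > 0. For W > 0 and 0 < γ < b, consider the property*

$$\operatorname*{argmax}_{\eta\in[0,b]}U(\eta)=\{\gamma\}. \tag{4}$$

1. *For every γ ≤ γ₀, property (4) holds with the positive budget W = c₁/g(γ). With any larger budget, the attacker's best error is smaller than γ.*
2. *Let $W_\alpha=1/\max g=1/g(\kappa/2)$. If $W<c_1W_\alpha$, then U′(γ) > 0 for every γ ∈ (0, b), and no such γ satisfies (4).*
3. *For every sufficiently large W, exactly one γ = γ(W) in (0, b) satisfies (4), and*

$$\gamma(W)\sim\frac{\pi}{2}\Big(\frac{\alpha}{1-\alpha}\Big)^2\,\frac{c_1}{W}\qquad(W\to\infty).$$

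*Proof.* By Lemma 3.1, g is positive on (0, b]. By (3), it vanishes at 0, increases strictly up to κ/2, and decreases afterwards.

*Part 1.* By Lemma 3.2, U is strictly concave. Its unique maximiser is γ if U′(γ) = 0, and is smaller than γ if U′(γ) < 0. By (3), these are the two cases stated.

*Part 2.* We have $U'(\gamma)\ge c_1-W/W_\alpha>0$, so errors slightly larger than γ pay more.

*Part 3.* Since γ is an interior point of [0, b], property (4) forces g(γ) = c₁/W. The function g increases strictly from 0 near the origin, and is bounded away from 0 on every interval [ε, b]. So for large W this equation has exactly one root in (0, b), and the root tends to 0. Once it is at most γ₀, it satisfies (4) by Part 1. Finally,

$$\frac{c_1}{W}=g(\gamma)\sim 2r\kappa\,\varphi(0)\,\gamma=\frac{2r^2}{\pi}\,\gamma .\qquad\square$$

## 3.2 Comparison with the original statement

The proof is complete. This section matches Theorem 3.3 with the three assertions of Mea's Theorem 3.0.1.1. Parts 1 and 3 give his existence and asymptotic assertions. It remains to discuss the ranges and the threshold.

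**The range of η.** The original maximises over all η ≥ 0. Errors above b cannot be produced. Moreover, the formula for S stays bounded as η → ∞, so for c₁ > 0 the formula for U has no maximum on the half-line. The maximum must be taken over achievable errors.

**The range of γ.** If γ > b, then (4) is impossible. If γ = b, then (4) holds for every sufficiently small W, because U′ > 0 on [0, b]. In that case the attacker causes the largest possible error. Any positive lower bound on the budget therefore requires γ < b.

**The threshold at α = 1/2.** Mea's final computation is at α = 1/2, where b = ∞. There U is unbounded, so (4) fails for every budget and only the sign of U′ is informative. Formulas (2) and (3), Lemma 3.1 and Part 2 remain valid with the same proofs. With r = 1, formula (3) becomes

$$g(\gamma)=\varphi(2\gamma)-\sqrt{2/\pi}\,\big(1-\Phi(2\gamma)\big).$$

This is the function in the original theorem, and U′(γ) < 0 is its final inequality (3.0.1.8). The maximum of g is at $\gamma=1/\sqrt{2\pi}$, and $W_{1/2}\approx8.29$. This agrees with the cutoff near 8 in Mea's Figure 3.1.

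**The threshold as printed.** The original theorem takes c₁ = 1 and bounds W by the *argmax* of this function, where its computation leads to the reciprocal of the maximum. Read literally, it rules out budgets $W\le1/\sqrt{2\pi}$.

**Corollary 3.4.** *Let c₁ = 1. If 2/7 ≤ α ≤ 1/2 and $W\le1/\sqrt{2\pi}$, then no γ ∈ (0, b) satisfies (4). However, no positive threshold has this property for all α ∈ (0, 1/2).*

*Proof.* If α ≥ 2/7, then r² ≤ 25/4 < 2π. By (3),

$$\max g<\frac{r\kappa}{2}=\frac{r^2}{\sqrt{2\pi}}<\sqrt{2\pi},$$

so Part 2 applies.

Now let α → 0, so that b → 0 and κ → ∞. On [−b, b) we have m ≥ φ(b)/(2bφ(0)) − b, which tends to ∞. Since P/m = 2m + x − 1/m, it follows that δ → ∞, and γ₀ = b/2 for small α. By Part 1, property (4) holds with γ = b/2 and W = 1/g(b/2). This budget tends to 0, because

$$g(b/2)\ge r(\kappa-b)D(0)=\frac{\kappa-b}{2}\to\infty .\qquad\square$$

# Chapter 4. Conclusion

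In the continuous Gaussian model, the incentives created by the Local Density Estimator are governed by the single integral (2). Its first derivative is positive, so every increase in the error costs the attacker part of the budget. Its second derivative is positive for narrow windows, so the attacker's best error is determined by a first-order condition.

Consequently, for a fixed attacker fraction α < 1/2 and a small γ, the least budget that holds the error to γ is asymptotic to πα²c₁/(2(1−α)²γ). For wide windows, we have shown only that the condition Wg(γ) = c₁ is necessary for (4).
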